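# Sharp $L^p$ Lagrange multiplier rules for periodic non-convex vector optimization problems of fractional order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-convex vector optimization problems on the torus with a pointwise cone constraint. The constraint is posed in $L^{p/(p-1)}$, $1<p<\infty$, where its ordering cone has empty interior. The objectives are quadratic fractional energies of orders $2s_i>2$ with smooth positive weights, plus terms that are differentiable on that Lebesgue space. For a scalar inequality and data in $L^p$, we prove that the Lagrange multiplier rule, and with it Donato's assumption $S'_V$, holds for all such problems if and only if $2\max s_i<2+1/p$. The main step is a Calderón–Zygmund estimate for an obstacle problem that has no maximum principle. For smooth data, constant weights and a common order $2s$, the exact condition is $2s\le 2+1/p$. In that setting we also prove the rule for semidefinite and Lorentz cone constraints when $p\ge2$ and $2s<2+1/p$. For every $s>1$, it fails for some small perturbation of the Lorentz cone.

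*Keywords:* Lagrange multiplier rule; vector optimization; assumption $S$; higher-order obstacle problem; semidefinite constraints

*2020 Mathematics subject classification:* Primary 90C29, 49K27. Secondary 35R11, 49J40

## 1. Introduction

We consider the following problem on $\mathbb T=\mathbb R^n/2\pi\mathbb Z^n$, $n\ge1$. Let $1<p<\infty$, $q=p/(p-1)$, $s_1,\dots,s_m>1$, $s=\max s_i$ and $\Lambda=(-\Delta)^{1/2}$. Given a closed, convex and pointed cone $\mathcal K\subset\mathbb R^d$, put
$$X=(H^s\cap L^q)(\mathbb T;\mathbb R^d),\qquad Z=L^q(\mathbb T;\mathbb R^d),\qquad C_Z=\{z\in Z: z(x)\in\mathcal K\text{ a.e.}\}.$$
The objective $F\colon X\to\mathbb R^m$ has components
$$F_i(v)=\frac12\int_{\mathbb T}\omega_i|\Lambda^{s_i}v|^2+\Phi_i(v),$$
where $\omega_i\in C^\infty(\mathbb T)$ is positive and $\Phi_i\colon Z\to\mathbb R$ is Fréchet differentiable, not necessarily convex. Let $g(v)=\psi-v$, where $\psi\in X$ and $\Lambda^{2s}\psi\in L^p$. The problem is
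$$\text{minimize }F\text{ on }K=\{v\in X: g(v)\in-C_Z\}.\tag{1.1}$$

**Definition 1.1.** A point $\bar u\in K$ is a *local weakly minimal solution* of (1.1) if $F(\bar u)-F(v)\notin\operatorname{int}\mathbb R^m_+$ for all $v\in K$ near $\bar u$. The *multiplier rule* holds at $\bar u$ if there are $t\in\mathbb R^m_+\setminus\{0\}$ and $\lambda\in C_Z^*\subset L^p$ with
$$t\cdot F'(\bar u)+\lambda\circ g'(\bar u)=0,\qquad \lambda(g(\bar u))=0.\tag{1.2}$$

Since $C_Z$ has empty interior, Slater's condition cannot hold. Assumption $S$ was introduced for such constraints in [7], developed in [10, 14], and applied to unilateral problems in [8]. Donato [11] formulated its version for non-convex vector problems, assumption $S'_V$. For (1.1), it requires that the tangent cone at the origin to
$$\hat M=\{(F'(\bar u)(v-\bar u)+y,\ g(v)+z): v\in X\setminus K,\ y\in\mathbb R^m_+,\ z\in C_Z\}$$
does not meet $-\operatorname{int}\mathbb R^m_+\times\{0\}$. At a weakly minimal solution this implies (1.2) [11, theorem 3.3], and the converse is elementary. The condition, however, involves the unknown solution, and it does not say which classes of problems have multipliers.

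For a scalar obstacle problem of order at most two, the maximum principle gives multipliers in every $L^p$ for $L^p$ data; see [3, 15]. For the plate, of order four, the multiplier is in general only a measure; see [4]. For the orders in between, Danielli, Haj Ali and Petrosyan [9] proved $C^{1,1}_{\rm loc}$ and $H^{1+s}$ regularity of the solution, which leaves the multiplier in a Sobolev space of negative order. For the related radial Riesz equilibrium problem, Chafaï *et al.* [6] showed that concentration on a sphere becomes possible above order three.

Our aim is to decide when (1.2) holds with no constraint qualification. We prove the following.

* For $\mathcal K=\mathbb R_+$, the rule and assumption $S'_V$ hold for all problems (1.1) if and only if $2s<2+1/p$ (theorem 6.1). This rests on an estimate $\|\mu\|_p\le C\|f\|_p$ of the multiplier by the datum, valid throughout that range (theorem 4.2). Interior regularity in open subsets of $\mathbb R^n$ follows (corollary 4.3).
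* For $\mathcal K=\mathbb R_+$, smooth data, constant $\omega_i$ and equal $s_i$, the exact condition is $2s\le2+1/p$ (theorem 6.2).
* For smooth data, constant $\omega_i$ and equal $s_i$, the rule holds for semidefinite and Lorentz cones when $p\ge2$ and $2s<2+1/p$. There is no $s>1$ for which it holds for all cones (theorem 6.2).

For semidefinite cones we do not decide the critical case or the case of $L^p$ data, and we do not find the threshold for $p<2$.

Several ideas come from elsewhere. Lemma 2.4 adapts the potential-theoretic argument of [4, 9] to matrices, and uses the square root estimate of [17]. Lemma 2.5 is a free boundary version of the inequality $\Delta\sqrt v\ge0$, proved by Ngô, Nguyen and Phan [16] for entire solutions of $\Delta^2v=-v^{-r}$ under a growth condition. The scalar form of the identity in theorem 3.2 belongs to the theory of thin films [1], and quantities like the function $a$ of §4 occur in [1, 13]. Obtaining $L^p$ estimates by approximation follows Caffarelli and Peral [5].

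## 2. Preliminaries and definitions

We identify functions on $\mathbb T$ with periodic functions on $\mathbb R^n$. Put $\alpha=2s-2$, so that $2s<2+1/p$ means $\alpha p<1$. **In §§2–4 we assume $0<\alpha<1$.**

We write $B_r(x)$ for a ball, $B_r=B_r(0)$, $\operatorname{av}_B$ for the mean over $B$, $\mathcal M$ for the Hardy–Littlewood maximal operator, and $H^{\gamma,p}$ for the Bessel potential spaces. The sign $\lesssim$ means inequality up to a constant. Fix a radial $\varphi\in C_c^\infty(B_1)$ with $\varphi\ge0$ and $\int\varphi=1$, and let $\varphi_\rho=\rho^{-n}\varphi(\cdot/\rho)$. We denote by $u_\rho,\mu_\rho,f_\rho$ the convolutions of $u,\mu,f$ with $\varphi_\rho$.

**Definition 2.1.** Let $u\in L^1$ take values in $\mathcal K$, and let $\mu$ be a finite measure on $\mathbb T$ with values in the dual cone $\mathcal K^*$. We call $(u,\mu)$ a *complementary pair* with datum $f\in L^1$ if
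$$\Lambda^{2s}u=\mu+f,\qquad \lim_{\rho\to0}\int_{\mathbb T}\langle u_\rho,\mu_\rho\rangle=0 .$$
The pair is *regular* if $u\in H^s$ and $f\in C^\infty$, and *scalar* if $\mathcal K=\mathbb R_+$.

We use the same terms for other periods and for any $s>1$. If $u\in H^s$ and $\mu\in H^{-s}$, or if $u\in X$ and $\mu\in X^*$, the limit condition says that $\langle\mu,u\rangle=0$.

Let $\mathbb S$ be a space of real symmetric matrices of some fixed size, with the trace inner product, and let $\mathbb S_+$ be its positive semidefinite cone. Size one is the scalar case.

**Definition 2.2.** The cone $\mathcal K$ is of *semidefinite type* if $\mathcal K^*=\mathcal K$ and some linear isometry $J$ of $\mathbb R^d$ into some $\mathbb S$ satisfies $J\mathcal K\subset\mathbb S_+$.

This class contains the orthants and the semidefinite cones, and is closed under products. It also contains the Lorentz cones $\{(z_0,z):z_0\ge|z|\}$: take for $J$ a multiple of $z_0I+\sum z_kE_k$, with anticommuting, traceless, symmetric involutions $E_k$. The map $J$ sends regular pairs for $\mathcal K$ to regular pairs for $\mathbb S_+$.

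Let $G(z)=c_{n,\alpha}|z|^{\alpha-n}$ be the fundamental solution of $\Lambda^\alpha$. We use its complete maximum principle; see [12, ch. I] and [2, §V.4].

**Theorem 2.3.** *Let $\nu,\nu'$ be positive measures with compact support, let $\nu$ have finite $G$-energy, and let $c\ge0$. If $G*\nu\le G*\nu'+c$ holds $\nu$-a.e., then it holds everywhere.*

For $c=0$, letting $|x|\to\infty$ shows that $\nu(\mathbb R^n)\le\nu'(\mathbb R^n)$.

Fix a radial $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$, and put $G_0=\chi G$. Then $\Lambda^\alpha G_0=\delta_0-k$, where $k=\Lambda^\alpha((1-\chi)G)$ is smooth. Since $G_0$ has compact support, $|D^jk(z)|\lesssim(1+|z|)^{-n-\alpha-j}$. As $\Lambda^{2s}=-\Lambda^\alpha\Delta$, every complementary pair satisfies
$$\Delta u=-G_0*\mu-G_0*f+h,\qquad h=k*\Delta u\in C^\infty.\tag{2.1}$$
Moreover, for some $c>0$,
$$\Delta G_0(z)=c|z|^{\alpha-n-2}\quad\text{for }0<|z|<\tfrac12 .\tag{2.2}$$

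Finally, if $0\le v\le A$ and $|\Delta v|\le A$ in $B_1(x)$, then
$$|\nabla v(x)|^2\lesssim A\,v(x).\tag{2.3}$$
Indeed, $|\nabla v(x)|\lesssim r^{-1}\operatorname{av}_{B_r(x)}v+Ar\lesssim v(x)/r+Ar$ for $r\le1$, and we optimize in $r$.

**Lemma 2.4.** *Let $(u,\mu)$ be a regular pair for $\mathbb S_+$, and write $\mu=\hat\mu\,\sigma$ with $\sigma=\operatorname{tr}\mu$. Then $G_0*\sigma$ and $\Delta u$ are bounded, $u\hat\mu=0$ $\sigma$-a.e., and the maps $(u+c^2I)^{1/2}$, $c\ge0$, are uniformly Lipschitz. In the scalar case, $u=0$ and*
$$G_0*\mu\le h-G_0*f\qquad\text{on }\operatorname{supp}\mu.\tag{2.4}$$

*Proof.* Let $P_\tau$ be the heat semigroup. The functions $\langle P_\tau u,\hat\mu\rangle$ are non-negative, and their $\sigma$-integrals tend to $\langle\mu,u\rangle=0$. Along a sequence $\tau\to0$, they therefore tend to zero at $\sigma$-a.e. $x$.

Fix such an $x$. Put $b=\hat\mu(x)$, $v=\langle u,b\rangle$, $\pi=G_0*\langle\mu,b\rangle$ and $h_b=\langle h-G_0*f,b\rangle$. The function $\pi$ is non-negative and lower semicontinuous, and (2.1) gives
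$$0\le P_tv(x)=P_\tau v(x)+\int_\tau^tP_r(h_b-\pi)(x)\,dr .$$
Let $\tau\to0$, divide by $t$ and let $t\to0$. We obtain $\pi(x)\le h_b(x)$. In the scalar case, lower semicontinuity gives (2.4).

Partition the matrices of trace one in $\mathbb S_+$ into finitely many Borel sets, within each of which $\langle b,b'\rangle\ge c_0>0$. Split $\sigma=\sum\sigma_j$ according to the value of $\hat\mu$. Then $G_0*\sigma_j\le C$ holds $\sigma_j$-a.e., and hence on $\operatorname{supp}\sigma_j$.

Given any $x$, let $x'$ be a nearest point of that support. For $y$ in the support we have $|x'-y|\le2|x-y|$, so $G_0(x-y)\lesssim G_0(x'-y)+\mathbf 1_{B_1}(x-y)$. Thus $G_0*\sigma_j$ is bounded, and so is $\Delta u$. In particular, $u\in W^{2,r}$ for every $r<\infty$. Now $\int\langle u,\hat\mu\rangle\,d\sigma=0$ implies $u\hat\mu=0$ $\sigma$-a.e.

Apply (2.3) to $\langle ue,e\rangle$ for unit vectors $e$, and polarize. In an eigenbasis of $u(x)$, with eigenvalues $u_i$, we find $|\nabla u_{ij}(x)|\lesssim(u_i+u_j)^{1/2}$. For $c>0$, the corresponding entry of $\nabla(u+c^2I)^{1/2}$ is
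$$\frac{\nabla u_{ij}}{(u_i+c^2)^{1/2}+(u_j+c^2)^{1/2}},$$
which is uniformly bounded. The case $c=0$ follows in the limit. □

**Lemma 2.5.** *Let $v\in C^1(B_4)$ satisfy $0\le v\le A$ and $|\Delta v|\le A$. Suppose that $v$ is smooth, with $\Delta^2v\le A$, in $\Omega=\{v>0\}$. Put $w=\sqrt v$. There are constants $C,\delta_*>0$, depending only on $n$ and $A$, with the following properties.*

(a) *$|\nabla w|\le C$ in $B_3$, $\Delta w\ge-C$ in $B_2$ in the sense of distributions, and*
$$\int_{B_1\cap\{w<\tau\}}|\nabla w|^2\le C\tau\qquad\forall\tau>0.\tag{2.5}$$

(b) *If also $\Delta^2v\le-\frac12$ in $\Omega$ and $v\le\delta_*$ in $B_4$, then $v=0$ in $B_1$.*

*Proof.* The gradient bound is (2.3). It shows that $P=\Delta w$ satisfies $|P|\le C/w$ in $\Omega\cap B_3$. Let $\mathcal L=w\Delta+4\nabla w\cdot\nabla$. Expanding $\Delta^2(w^2)$ gives
$$\mathcal LP=\tfrac12\Delta^2v-P^2-2|D^2w|^2\le\tfrac12\Delta^2v-(1+2/n)P^2 .$$
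For $\varepsilon>0$ put
$$\gamma=1+\frac1n,\qquad B(x)=\varepsilon+\Big(\frac{(|x|-2)_+}{3-|x|}\Big)^8,\qquad \beta=Bw^{-\gamma}.$$
We have $|\Delta B|+|\nabla B|^2/B\lesssim B^{3/4}+B^{5/4}$. Since $1<\gamma\le2$, Young's inequality yields
$$\begin{aligned}\mathcal L\beta&=-\gamma(3-\gamma)Bw^{-\gamma-1}|\nabla w|^2+(4-2\gamma)w^{-\gamma}\nabla w\cdot\nabla B+w^{1-\gamma}\Delta B-\gamma\beta P\\&\le-\gamma\beta P+w^{1-\gamma}\big(|\Delta B|+|\nabla B|^2/B\big)\\&\le-\gamma\beta P+Cw^{1/2}(1+\beta^{5/4}).\end{aligned}$$
The function $P+\beta$ tends to $+\infty$ at the boundary of $\Omega\cap B_3$. Suppose that its minimum is less than $c=1/(4\sqrt n)$. At a minimum point we have $\mathcal L(P+\beta)\ge0$ and $\beta\le c+|P|$. Using $2c|P|\le P^2/(2n)+\frac18$, we obtain
$$0\le\tfrac12\Delta^2v+\tfrac18-\frac{P^2}{2n}+Cw^{1/2}(1+|P|^{5/4}).\tag{2.6}$$

(a) Inequality (2.6) bounds $|P|$ at that point. In either case, therefore, $P+\beta\ge-C$. Letting $\varepsilon\to0$ gives $P\ge-C$ in $\Omega\cap B_2$.

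Let $\zeta_{\delta,\tau}$ be the $C^1$ function that vanishes on $[0,\delta]$ and has second derivative $\tau^{-1}\mathbf 1_{(\delta,\delta+\tau)}$. In $B_2$,
$$\Delta\zeta_{\delta,\tau}(w)\ge-C+\tau^{-1}|\nabla w|^2\mathbf 1_{\{\delta<w<\delta+\tau\}}.\tag{2.7}$$
Letting $\delta,\tau\to0$ proves the distributional inequality. Testing with a cut-off function and letting $\delta\to0$ proves (2.5).

(b) For small $\delta_*$, inequality (2.6) is impossible. Hence $\Delta w\ge c$ in $\Omega\cap B_2$. If $x_0\in\Omega\cap B_1$, then $w-c|x-x_0|^2/(2n)$ is subharmonic in $\Omega\cap B_1(x_0)$ and positive at $x_0$. It must then be positive somewhere on $\partial B_1(x_0)$. This is false when $\delta_*^{1/2}<c/(2n)$. □

For a regular scalar pair, (2.1), (2.2) and lemma 2.4 show that $u$ is smooth in $\{u>0\}$, where
$$\Delta^2u\le C-c\,\Theta,\qquad \Theta(y)=\int_{B_{1/2}(y)}|x-y|^{\alpha-n-2}\,d\mu(x).\tag{2.8}$$
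Thus lemma 2.5(a) applies to $u$ around every point.

## 3. Multipliers for smooth data

In this section constants may depend on the pair, and $\rho,R$ denote powers of two.

The kernel $\Psi=\Lambda^{2s}(\varphi_{1/2}-\varphi)$ is $O((1+|z|)^{-n-2s-2})$ and annihilates polynomials of degree at most two. With $\Psi_\rho=\rho^{-n}\Psi(\cdot/\rho)$, a regular pair satisfies
$$\mu_{\rho/2}-\mu_\rho=\rho^{-2s}\Psi_\rho*u+O(\rho^2).\tag{3.1}$$
The next lemma reduces the integrability of $\mu$ to the smoothness of square roots of $u$.

**Lemma 3.1.** *Let $(u,\mu)$ be a regular pair for $\mathbb S_+$, and let $1<p<\infty$. For $R\le1$ choose $c_R\in\{0,R\}$, and put*
$$V_R=(u+c_R^2I)^{1/2},\qquad \beta_R(x)=R^{-1}\inf_{\ell\text{ affine}}\operatorname{av}_{B_R(x)}|V_R-\ell| .$$
*Then $\beta_R\lesssim1$. If $\sum_{R\le1}R^{-\alpha}\|\beta_R\|_p<\infty$, then $\mu\in L^p$.*

*Proof.* The first claim follows from lemma 2.4.

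Fix $x$, $\rho\le1$ and $y\in B_\rho(x)$ such that $u(y)b=0$, where $b=\hat\mu(y)$. Let $v=\langle u,b\rangle$. Denote by $Q_R$ a best approximation of $v$ in $L^1(B_R(x))$ by polynomials of degree at most two, and by $E_R$ the mean error.

Let $\rho\le R\le1$. We have $v+c_R^2=|V_Rb^{1/2}|^2$ and $|V_R(y)b^{1/2}|=c_R$. Hence $|V_Rb^{1/2}|\lesssim R$ on $B_R(x)$. For an optimal $\ell$, the affine map $\ell b^{1/2}$ obeys the same bound, because $\beta_R\lesssim1$. Comparing $v$ with $|\ell b^{1/2}|^2-c_R^2$ gives
$$E_R\lesssim R^2\beta_R(x).$$
For $R>1$ we use $E_R\lesssim1$.

Telescoping the polynomials gives $\operatorname{av}_{B_R(x)}|v-Q_\rho|\lesssim\sum_{\rho\le R'\le R}(R/R')^2E_{R'}$. Since $\Psi_\rho*Q_\rho=0$, it follows that
$$|\Psi_\rho*v(x)|\lesssim\sum_{R\ge\rho}(\rho/R)^{2s+2}E_R .$$
By (3.1),
$$|\langle\mu_{\rho/2}(x)-\mu_\rho(x),\hat\mu(y)\rangle|\lesssim e_\rho(x):=\rho^2+\sum_{\rho\le R\le1}(\rho/R)^2R^{-\alpha}\beta_R(x).$$
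Integrate against $(\varphi_{\rho/2}+\varphi_\rho)(x-y)\,d\sigma(y)$. As trace and norm are comparable on $\mathbb S_+$, we get
$$\big||\mu_{\rho/2}|^2-|\mu_\rho|^2\big|\lesssim e_\rho\,(|\mu_{\rho/2}|+|\mu_\rho|).$$
Thus $\big||\mu_{\rho/2}|-|\mu_\rho|\big|\lesssim e_\rho$. Summing gives $\sup_{\rho\le1}|\mu_\rho|\lesssim1+\sum_RR^{-\alpha}\beta_R\in L^p$. □

**Theorem 3.2.** *Let $\mathcal K$ be of semidefinite type, $p\ge2$ and $\alpha p<1$. Then $\mu\in L^p$ for every regular pair.*

*Proof.* We may assume $\mathcal K=\mathbb S_+$. Let $V=(u+R^2I)^{1/2}$ with $R\le1$. This map belongs to every $W^{2,r}$, $r<\infty$. Hence $\Lambda^{2-\alpha}V$ is continuous, and
$$\Lambda^{2-\alpha}V(x)=c\int\frac{2V(x)-V(x+z)-V(x-z)}{|z|^{n+2-\alpha}}\,dz,\qquad c>0 .$$
For $\sigma$-a.e. $x$, the function $\langle V(\cdot),\hat\mu(x)\rangle$ attains its global minimum $R$ at $x$. Therefore $\langle\Lambda^{2-\alpha}V,\hat\mu\rangle\le0$ $\sigma$-a.e., and
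$$\int\langle\Delta V,\Delta u\rangle=\int\langle\Lambda^{2-\alpha}V,\hat\mu\rangle\,d\sigma+\int\langle V,\Lambda^{2-\alpha}f\rangle\le C,\tag{3.2}$$
uniformly in $R$.

Let a prime denote differentiation along a unit vector $e$. Then $u''=VV''+V''V+2(V')^2$, and $\operatorname{tr}(V''V'V')=\frac13(\operatorname{tr}(V')^3)'$ has integral zero. Consequently,
$$\int\langle V'',u''\rangle=2\int\operatorname{tr}(V''VV'')\ge2R\int|V''|^2 .$$
The mean of $(e\cdot\xi)^4$ over $e$ is a positive multiple of $|\xi|^4$. Averaging over $e$, and using Plancherel's identity and (3.2), we obtain $\|D^2V\|_2^2\lesssim1/R$.

By Poincaré's inequality, $\|\beta_R\|_2\lesssim R^{1/2}$. Since $\beta_R\lesssim1$, we get $\|\beta_R\|_p\lesssim R^{1/p}$, and lemma 3.1 applies. □

**Theorem 3.3.** *Let $1<p<\infty$ and $\alpha p\le1$. Then $\mu\in L^p$ for every regular scalar pair.*

*Proof.* By lemma 2.5, $w=\sqrt u$ is Lipschitz and $\Delta w\ge-C_1$. Thus $\Delta w$ is a finite measure on $\mathbb T$. Convolution with the gradient of the Green function gives $\|\nabla w(\cdot+z)-\nabla w\|_1\lesssim|z|^\gamma$ for each $\gamma\in(0,1)$. With $c_R=0$, we get $\|\beta_R\|_1\lesssim R^\gamma$ and $\|\beta_R\|_p\lesssim R^{\gamma/p}$. Lemma 3.1 settles the case $\alpha p<1$. In particular, $\mu\in L^1$.

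Now let $\alpha p=1$. Put $\Omega=\{u>0\}$ and $W=\Delta u+(2C_1+1)w$. Then $w\le W\le C$ in $\Omega$, and $W=0$ a.e. outside $\Omega$. By (2.8) and concavity of the square root,
$$2\Delta W^{1/2}\le W^{-1/2}(C+C|\Delta w|-c\,\Theta)\quad\text{in }\Omega .$$
Multiply by $\zeta_{\tau,\tau}(w)$ and integrate by parts. The function $\Delta\zeta_{\tau,\tau}(w)$ has mean zero, so (2.7) bounds it in $L^1$. Also, $\zeta_{\tau,\tau}(w)W^{-1/2}\le w^{1/2}$. Letting $\tau\to0$, we find
$$\int_\Omega wW^{-1/2}\Theta<\infty .$$
Set $J_\rho(x)=\rho^{-1}\operatorname{av}_{B_\rho(x)}(wW^{-1/2}\mathbf 1_\Omega)$. By Fubini's theorem,
$$\sum_{\rho\le1/2}\rho^{\alpha-1}\int J_\rho\,d\mu<\infty.\tag{3.3}$$

For $x\in\operatorname{supp}\mu$ and $\rho\le1$, put $S_\rho(x)=\rho+\rho^{-1}\sup_{B_\rho(x)}w$. These numbers are uniformly bounded. Testing $W$ with a cut-off function gives $\operatorname{av}_{B_\rho(x)}W\lesssim S_{2\rho}^2$. By the Cauchy–Schwarz inequality,
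$$(\operatorname{av}_{B_\rho(x)}w)^2\le\rho J_\rho\operatorname{av}_{B_\rho(x)}(wW^{1/2})\lesssim\rho^2J_\rho S_{2\rho}^2 .$$
The sub-mean value inequality for $w$ now gives $S_{\rho/2}\lesssim J_\rho^{1/2}S_{2\rho}+\rho$.

Let $\vartheta=\min(1,p-1)$, and note that $2\vartheta>1-\alpha$. Distinguishing small and large $J_\rho$, we obtain, for every $\kappa>0$,
$$S_{\rho/2}^{2\vartheta}\le\kappa S_{2\rho}^{2\vartheta}+C_\kappa J_\rho+C\rho^{2\vartheta}.$$
Multiply by $\rho^{\alpha-1}$, sum over finitely many consecutive scales, and absorb the first term on the right. By (3.3),
$$\sum_{\rho\le1}\rho^{\alpha-1}\int S_\rho^{2\vartheta}\,d\mu<\infty.\tag{3.4}$$

On $\operatorname{supp}\mu$, formula (3.1) and the decay of $\Psi$ give
$$\rho^\alpha|\mu_{\rho/2}-\mu_\rho|\lesssim\sum_{\rho\le R\le1}(\rho/R)^2S_R^2 .$$
Moreover, $\rho^\alpha\mu_\rho\lesssim1$ because $G_0*\mu$ is bounded. Since $\alpha(p-1)=1-\alpha$,
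$$|\mu_{\rho/2}^{p-1}-\mu_\rho^{p-1}|\lesssim\rho^{\alpha-1}\sum_{\rho\le R\le1}(\rho/R)^{2\vartheta}S_R^{2\vartheta}.$$
Summing in $\rho$ and using (3.4), we get $\int\sup_{\rho\le1}\mu_\rho^{p-1}\,d\mu<\infty$. Hence $\mu\in L^p$. □

## 4. Multipliers for data in $L^p$

In this section pairs are scalar, $1<p<\infty$ and $\alpha p<1$. Constants depend only on $n,s,p$ unless otherwise stated.

We measure proximity to contact by the positive part of $\varepsilon|\nabla u|-u$. The next proposition shows that this quantity decays with $\varepsilon$, up to errors controlled pointwise by maximal functions.

Fix $\phi_0\in C_c^\infty(B_8)$, non-negative, positive on $\overline{B_7}$ and of integral one. For a regular pair of any period, put
$$N=\int_{\mathbb R^n}\frac{|\nabla u(y)|}{(1+|y|)^{n+2s}}\,dy,\qquad\theta=\int\phi_0\,d\mu,\qquad e=\int_{B_8}|f| .$$

**Proposition 4.1.** *There are constants $C_0,C_1$ with the following property. For all $\varepsilon,\eta\in(0,1)$ there is $L$ such that every regular pair, of any period, satisfies*
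$$\int_{B_1}\big(\varepsilon|\nabla u|-u-L\mathcal Mf-\eta\theta\big)_+^p\le\begin{cases}C_1\varepsilon^{2p+1}N^p&\text{if }\int_{B_1}u\le C_0N,\\0&\text{otherwise.}\end{cases}\tag{4.1}$$

*Proof.* **Step 1: uniform bounds.** For $\phi\in C_c^\infty(B_7)$, write $\phi-(\int\phi)\phi_0=\operatorname{div}\Xi$ with $\Xi\in C_c^\infty$. Since $|\Lambda^{2s}\Xi|\lesssim(1+|y|)^{-n-2s}$, testing the equation gives
$$\int\phi\,d\mu=\theta\int\phi+O(N+e),\tag{4.2}$$
uniformly on bounded sets of test functions.

Put $M=N+\theta+e$. The function $h$ in (2.1) satisfies $|D^jh|\le C_jN$ on $B_6$ for $j\ge1$. Since $\mu(B_7)\lesssim\theta$, testing (2.1) with $\varphi$ also gives $|h|\lesssim M$ on $B_6$.

Let $\Pi=G*(|f|\mathbf 1_{B_8})$. Then $e\lesssim\Pi\lesssim\mathcal Mf$ on $B_8$, and $\|\Pi\|_{L^1(B_8)}\lesssim e$. Let $\nu=\mu|_{B_6}$, which has bounded potential by lemma 2.4. By (2.4),
$$G*\nu\le\Pi+CM\tag{4.3}$$
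holds $\nu$-a.e. By theorem 2.3 it holds everywhere. Hence $|\Delta u|\le2\Pi+CM$ in $B_5$.

Split $\Delta u$ on $B_5$ into a part bounded by $CM$ and a part bounded by $2\Pi$. Let $u^\flat$ be the Newtonian potential of the second part, and put $u^\sharp=u-u^\flat$. We have
$$\int_{B_5}|x-y|^{1-n}G(y-z)\,dy\lesssim G(x-z)\qquad(x,z\in B_8).$$
Together with interior estimates for the Laplacian, this gives
$$|u^\flat|+|\nabla u^\flat|\lesssim\Pi\ \text{ in }B_5,\qquad\|\nabla u^\sharp\|_{C^{1/2}(B_4)}\lesssim M.\tag{4.4}$$
In particular,
$$\varepsilon|\nabla u|-u-C\mathcal Mf\le\varepsilon|\nabla u^\sharp|-u^\sharp\quad\text{in }B_1.\tag{4.5}$$

**Step 2: compactness.** We choose $C_0,C_1$ below. Suppose that, for some $\varepsilon,\eta$, pairs $(u_j,\mu_j)$ violate (4.1) with $L=j$. Their left-hand sides $I_j$ are then positive. Normalize so that $N_j+\theta_j=1$.

We must have $e_j\to0$. Otherwise, along a subsequence, (4.4) bounds $|\nabla u_j|$ on $B_1$ by a fixed multiple of $\mathcal Mf_j$, and $I_j=0$ for large $j$. Thus $u_j^\flat\to0$ in $W^{1,1}(B_5)$.

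The values $u_j^\sharp(0)$ are bounded below because $u_j\ge0$. They are bounded above by (4.4), (4.5) and $I_j>0$. Passing to a subsequence, we may assume that

* $u_j^\sharp\to v\ge0$ in $C^1(\overline{B_4})$;
* $\mu_j\to\mu$ vaguely in $B_7$, and $h_j\to h$ smoothly in $B_6$;
* $N_j\to N$ and $\theta_j\to\theta$, with $N+\theta=1$.

In $B_4$ we have $\Delta v=-G_0*\mu+h$ and $|\Delta v|+|\nabla v|\le A$, where $A$ depends only on $n,s$. Also, $\int_{B_4}|\nabla v|\lesssim N$, and (4.2) holds in the limit with $e=0$.

We claim that $\mu$ vanishes on $\Omega=\{v>0\}\cap B_4$. Let $B'\Subset\Omega$ be a ball. On $B'\cap\operatorname{supp}\mu_j$ we have $u_j^\flat=-u_j^\sharp$. For large $j$, (4.4) therefore gives $\Pi_j\ge c'>0$ there. By (4.3),
$$G*(\mu_j|_{B'})\le C'\Pi_j\qquad\mu_j|_{B'}\text{-a.e.},$$
with $C'$ independent of $j$. Theorem 2.3 gives $\mu_j(B')\le C'e_j\to0$, which proves the claim. Thus $v$ is smooth in $\Omega$.

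For a small fixed $\delta$, (2.2) shows that the test function $H=(1-\chi(\cdot/\delta))\Delta G_0$ satisfies $\int H\ge1$, and $H\le\Delta G_0$ away from the origin. By (4.2),
$$\Delta^2v\le-H*\mu+CN\le-\theta+CN\quad\text{in }\Omega.\tag{4.6}$$

**Step 3: contradiction.** Suppose first that $N\le N_0$, where $N_0$ is a small constant. By (4.2), $\mu(B_1)>0$, so $v$ has a zero in $B_1$. Morrey's inequality gives
$$\sup_{B_4}v\lesssim\|\nabla v\|_{L^{2n}(B_4)}\lesssim N_0^{1/(2n)}.$$
Fix $N_0$ so small that, by (4.6), lemma 2.5(b) applies. Then $v=0$ in $B_1$. Since $\eta\theta_j\to\eta\theta>0$, (4.5) gives $I_j=0$ for large $j$, a contradiction.

Hence $N>N_0$. Choose $C_0$ so large that $\int_{B_1}v\ge C_0N_0$ and $|\nabla v|\le A$ force $v\ge A+1$ in $B_1$. If $\int_{B_1}u_j>C_0N_j$ infinitely often, then (4.5) again gives $I_j=0$ for large $j$. So the first case in (4.1) eventually applies, and $v\lesssim1$ in $B_4$.

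Lemma 2.5(a) now applies with fixed constants. For $w=\sqrt v$,
$$(\varepsilon|\nabla v|-v)_+=(2\varepsilon w|\nabla w|-w^2)_+\le\varepsilon^2|\nabla w|^2\mathbf 1_{\{w<C\varepsilon\}}.$$
By (4.5) and (2.5), $\limsup I_j\le C_2\varepsilon^{2p+1}$, with $C_2$ independent of $\varepsilon$, $\eta$ and $C_1$. This is a contradiction for $C_1=2C_2N_0^{-p}$. □

**Theorem 4.2.** *Let $1<p<\infty$ and $2<2s<2+1/p$. Every scalar complementary pair on $\mathbb T$ with datum $f\in L^p$ satisfies*
$$\|\mu\|_p+\|\Lambda^{2s}u\|_p\le C(n,s,p)\,\|f\|_p .$$

*Proof.* In steps 1 and 2 we assume that the pair is regular. Then $\mu\in L^p$ by theorem 3.3. Define
$$a_\rho=\rho^{-2s}(\rho|\nabla u|-u)_+\quad(\rho>0),\qquad a=|\nabla u|^{2s}u^{1-2s},$$
with $a=0$ where $\nabla u=0$. Where $\nabla u\ne0$, we have $u>0$ and
$$a_\rho=a\,\Gamma(\rho/r),\qquad r=u/|\nabla u|,\qquad\Gamma(t)=t^{-2s}(t-1)_+ .\tag{4.7}$$
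With $w=\sqrt u$, the function $a^p$ is bounded by a multiple, depending on the pair, of $|\nabla w|^2w^{-\alpha p}$. So $a\in L^p$, by (2.5) and $\alpha p<1$.

**Step 1: estimate of $a$.** Suppose that $\int_{B_1}u\le C_0N$. Poincaré's inequality gives
$$\operatorname{av}_{B_{2^j}}u\le\operatorname{av}_{B_1}u+C\sum_{i=1}^j2^i\operatorname{av}_{B_{2^i}}|\nabla u| .$$
Summing with weights $2^{-j(2s+1)}$, we get $\int u(y)(1+|y|)^{-n-2s-1}dy\lesssim N$.

Now insert $|\nabla u|\le u/R+R^{2s-1}a_R$ in the definition of $N$, with $R=R(y)=L_0(1+|y|)$. For a large fixed $L_0$ the first term is absorbed, and
$$N\lesssim\int a_{R(y)}(y)\,(1+|y|)^{-n-1}\,dy .$$

Apply this and proposition 4.1 to $\rho^{-2s}u(x+\rho\,\cdot)$, for every $x$ and $\rho>0$. The corresponding $\theta$ is at most $C\inf_{B_\rho(x)}\mathcal M\mu$. Given $\varepsilon,\kappa\in(0,1)$, a suitable choice of $\eta$ yields a constant $L=L(\varepsilon,\kappa)$ such that, with $D=L\mathcal Mf+\kappa\mathcal M\mu$,
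$$\operatorname{av}_{B_\rho(x)}(a_{\varepsilon\rho}-D)_+^p\lesssim\varepsilon^{1-\alpha p}\Big(\int\frac{a_{\rho R(y)}(x+\rho y)}{(1+|y|)^{n+1}}\,dy\Big)^p .$$
Integrate over $\mathbb T\times(0,\infty)$ against $dx\,d\rho/\rho$. By Minkowski's inequality and (4.7),
$$\int_{\mathbb T}\int_0^\infty(a_\rho-D)_+^p\,\frac{d\rho}\rho\,dx\lesssim\varepsilon^{1-\alpha p}\int_{\mathbb T}\int_0^\infty a_\rho^p\,\frac{d\rho}\rho\,dx\lesssim\varepsilon^{1-\alpha p}\|a\|_p^p .$$
Since $\Gamma\ge1/64$ on $[2,4]$, the left-hand side is at least $\log2\,\|(a/64-D)_+\|_p^p$. Therefore $\|a\|_p\lesssim\|D\|_p+\varepsilon^{1/p-\alpha}\|a\|_p$. Fixing $\varepsilon$ small and using the maximal theorem, we get
$$\|a\|_p\le C_\kappa\|f\|_p+C\kappa\|\mu\|_p.\tag{4.8}$$

**Step 2: estimate of $\mu$.** Let $u(x)=0$, let $\xi$ be a unit vector, and put $b(t)=u(x+t\xi)$. Then $b(t)/t\to0$ as $t\to0$, and $(b/t)'\le t^{2s-2}a_t(x+t\xi)$. Integrating in $t$ and then in $\xi$ gives
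$$\int\frac{u(x+z)}{|z|^{n+2s}}\,dz\le\frac{\mathcal H(x)}{2s-1},\qquad\mathcal H(x)=\int\frac{a_{|z|}(x+z)}{|z|^n}\,dz .$$
We have $|\Lambda^{2s}\varphi_\rho(z)|\lesssim|z|^{-n-2s}$ uniformly in $\rho$. It follows that $|\mu+f|\lesssim\mathcal H$ a.e. on $\{u=0\}$. Elsewhere $\mu=0$.

The function $\Gamma(|z|)|z|^{-n}$ has an integrable radially decreasing majorant. For $0\le\phi\in L^q$, (4.7) and Fubini's theorem therefore give
$$\int_{\mathbb T}\phi\,\mathcal H\lesssim\int_{\mathbb T}a\,\mathcal M\phi\lesssim\|a\|_p\|\phi\|_q .$$
Thus $\|\mu\|_p\lesssim\|f\|_p+\|a\|_p$. Choosing $\kappa$ small in (4.8) proves the theorem for regular pairs.

**Step 3: approximation.** For a general pair and $\rho>0$, let $v$ minimize
$$\tfrac12\|\Lambda^sv\|_2^2+\tfrac12\Big(\int(v-u)\Big)^2-\int f_\rho v$$
over the non-negative functions in $H^s$. Put $c=\int(v-u)$ and $\nu=\Lambda^{2s}v+c-f_\rho$. Then $(v,\nu)$ is a regular pair with datum $f_\rho-c$, and
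$$\|\Lambda^s(v-u_\rho)\|_2^2+c^2=\langle\nu-\mu_\rho,v-u_\rho\rangle\le\int\mu_\rho u_\rho\to0 .$$
Hence $c\to0$ and $\nu\to\mu$ in distributions as $\rho\to0$. The bound $\|\nu\|_p\lesssim\|f_\rho-c\|_p$ passes to the limit. □

**Corollary 4.3.** *Let $s,p$ be as in theorem 4.2, and let $D\subset\mathbb R^n$ be open. Let $u\in H^s(\mathbb R^n)$ and $f\in L^p_{\rm loc}(D)\cap H^{-s}_{\rm loc}(D)$. Suppose that $u\ge0$ and $\mu=\Lambda^{2s}u-f\ge0$ in $D$, and that $\langle\mu,\eta u\rangle=0$ for all $\eta\in C_c^\infty(D)$. Then $\mu\in L^p_{\rm loc}(D)$ and $u\in H^{2s,p}_{\rm loc}(D)$.*

*Proof.* We use the standard mapping and elliptic regularity properties of pseudodifferential operators [18]. Since $\Lambda^{2s}u$ is a measure in $D$, we have $u\in H^{2s-1,r}_{\rm loc}(D)$ for some $r\in(1,p]$.

Let $\eta$ be smooth and supported in a small ball in $D$. Then
$$\Lambda^{2s}(\eta u)=\eta\mu+\eta f+[\Lambda^{2s},\eta]u .$$
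The commutator is in $L^r_{\rm loc}(\mathbb R^n)$ and is $O(|x|^{-n-2s})$ at infinity. For $\eta\ge0$, periodizing $(\eta u,\eta\mu)$ thus gives a complementary pair with datum in $L^r$. By theorem 4.2, $\mu\in L^r_{\rm loc}(D)$ and $u\in H^{2s,r}_{\rm loc}(D)$. The Sobolev embedding lets us replace $1/r$ by $\max(1/p,1/r-1/n)$. After finitely many steps, $r=p$. □

## 5. Counterexamples

Here $s>1$ is arbitrary. We take $n=1$, since functions of one variable give examples in every dimension. Let $E$ be the periodic function of mean zero with $\Lambda^{2s}E=\delta_0-1/(2\pi)$. Note that $E\in H^s$.

**Proposition 5.1.** *Let $1<p<\infty$ and $\alpha p\ge1$. There is a scalar complementary pair with $u\in H^s\cap L^\infty$, $\mu\in H^{-s}\setminus L^p$ and $f\in L^p$. If $\alpha p>1$, it can be chosen regular.*

*Proof.* If $\alpha>1$, the inequality $1-\cos kt\le k^2(1-\cos t)$ gives $E(0)-E(t)\le C(1-\cos t)$. We take $u=C(1-\cos t)+E(t)-E(0)$ and $\mu=\delta_0$.

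Let $\alpha\le1$. For $\alpha=1$, put $G=-\pi^{-1}\log|t|$; the identity $\Lambda^\alpha G_0=\delta_0-k$ and the bounds on $k$ remain valid. The potential of the classical equilibrium measure
$$\nu_\ell=c_\ell(\ell^2-t^2)^{-\alpha/2}\mathbf 1_{(-\ell,\ell)}\,dt$$
is constant on $[-\ell,\ell]$ and smaller elsewhere [12]. For small $\ell$, normalize it so that $G*\nu_\ell=1$ on that interval. Its mass $m_\ell$ is a constant times $\ell^{1-\alpha}$ if $\alpha<1$, and is $\pi/\log(2/\ell)$ if $\alpha=1$. Thus $m_\ell\to0$ as $\ell\to0$, while
$$\|\nu_\ell\|_p\ge m_\ell(2\ell)^{1/p-1}.$$
The right-hand side tends to infinity if $\alpha p>1$, and is a positive constant if $\alpha p=1$.

Let $0\le Q\in C_c^\infty(-1,1)$ equal $t^2/2$ near zero. Choose a cut-off function $0\le\eta\le1$, equal to one near zero and supported where $Q=t^2/2$. Define $R_\ell$ by
$$R_\ell''=-G*\nu_\ell,\qquad R_\ell(0)=R_\ell'(0)=0 .$$
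Then $R_\ell\ge-t^2/2$, with equality on $[-\ell,\ell]$. For small $\ell$, the function $u_\ell=Q+\eta R_\ell$ is therefore non-negative and vanishes on $\operatorname{supp}\nu_\ell$. Also, $u_\ell\to Q$ in $H^2$.

The function $g_\ell=(\eta R_\ell)''+G_0*\nu_\ell$ vanishes in a fixed neighbourhood of zero. Since $m_\ell\to0$, it tends to zero in $C^\infty$. After periodization,
$$\Lambda^{2s}u_\ell=\nu_\ell+f_\ell,\qquad f_\ell=\Lambda^{2s}Q-k*\nu_\ell-\Lambda^\alpha g_\ell\to\Lambda^{2s}Q\quad\text{in }C^\infty(\mathbb T).$$

Choose translates $Q_j$ of such functions, with disjoint supports, and numbers $c_j>0$ as follows.

* If $\alpha p>1$, require $c_j\|Q_j\|_{H^{j+3}}\le2^{-j}$.
* If $\alpha p=1$, take $c_j=1$ and require $\|Q_j\|_{H^2}+\|\Lambda^{2s}Q_j\|_p\le2^{-j}$.

The second choice is possible. Indeed, as $\tau\to0$, the functions $\tau^2Q(t/\tau)$ tend to zero in $H^2$. Their images under $\Lambda^{2s}$ stay bounded in $L^p$ and tend to zero uniformly away from the origin. For $J$ sufficiently separated small values of $\tau$, the image of their average has $L^p$ norm $O(J^{1/p-1})$. This average is non-negative and still equals $t^2/2$ near zero.

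Apply the construction to each $Q_j$ and multiply by $c_j$. Take $\ell_j$ so small that the error in $u_\ell$ in $H^2$, the error in $f_\ell$ in $H^j$, and the mass are all at most $2^{-j}$. We can also keep $c_j\|\nu_{\ell_j}\|_p$ bounded away from zero.

Summing over $j$ gives $u\in H^2$, a finite measure $\mu$ carried by $\{u=0\}$, and a datum of the stated regularity. The pieces of $\mu$ have disjoint supports, so $\mu\notin L^p$. □

**Proposition 5.2.** *For each $s>1$, there are a closed, convex and pointed cone $\mathcal K\subset\mathbb R^3$ and a regular pair for it, with $u$ bounded and $\mu$ a non-zero singular measure. The boundary of a section of $\mathcal K$ can be taken arbitrarily $C^2$-close to the unit circle.*

*Proof.* The function $E''$ is continuous away from zero and is $O(|t|^{-\gamma})$ for some $\gamma\in(0,1)$. Let $\sigma$ be a singular Cantor probability measure with $\sigma(I)\lesssim|I|^{\gamma'}$ for all intervals $I$, where $\gamma<\gamma'<1$. Then $\phi\mapsto E*(\phi\sigma)$ is bounded from $C^0$ to $C^2$.

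Put $u_0=(\cos t,\sin t,1)$. For small $\varepsilon>0$, the contraction principle gives a solution of
$$u=u_0+E*\mu,\qquad\mu=\varepsilon\,(u\times u')\,\sigma,$$
with $\|u-u_0\|_{C^2}=O(\varepsilon)$. The curve $(u_1/u_3,u_2/u_3)$ is $C^2$-close to the circle, so it bounds a convex body. Let $\mathcal K$ be the cone over this body, placed at height one.

The vector $u\times u'$ is normal to the tangent plane of $\mathcal K$ at $u$, and is close to $(-\cos t,-\sin t,1)$. It therefore belongs to $\mathcal K^*\setminus\{0\}$. Finally, $u\in H^s$, $\langle\mu,u\rangle=0$, and $\Lambda^{2s}u-\mu$ is a trigonometric polynomial. □

## 6. Lagrange multiplier rule without a constraint qualification

We now return to problem (1.1).

**Theorem 6.1.** *Let $\mathcal K=\mathbb R_+$, $1<p<\infty$, $s_1,\dots,s_m>1$ and $s=\max s_i$. The following are equivalent.*

(i) *For all data $\omega_i,\Phi_i,\psi$ as in §1, the multiplier rule holds at every local weakly minimal solution of (1.1).*

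(ii) *For all such data, assumption $S'_V$ holds at every local weakly minimal solution.*

(iii) *$2s<2+1/p$.*

*Proof.* (iii) ⇒ (i). Let $\bar u$ be a local weakly minimal solution. Since $K$ is convex, the convex set $F'(\bar u)(K-\bar u)$ does not meet $-\operatorname{int}\mathbb R^m_+$. By separation, there is $t\in\mathbb R^m_+\setminus\{0\}$ such that $\lambda=t\cdot F'(\bar u)\in X^*$ is non-negative on $K-\bar u$.

Thus $\lambda$ is a positive measure. Put $u=\bar u-\psi\ge0$. For smooth $\eta$ and small $\varepsilon$, the points $\bar u\pm\varepsilon\eta u$ are feasible, so
$$\langle\lambda,\eta u\rangle=0.\tag{6.1}$$
Smooth functions are dense in $X$. It therefore suffices to show that $\lambda\in L^p$.

Let $s_*=\max\{s_i:t_i>0\}$ and $\omega=\sum_{s_i=s_*}t_i\omega_i>0$. Then
$$\mathcal P=\sum_it_i\Lambda^{s_i}\omega_i\Lambda^{s_i}=\omega\Lambda^{2s_*}+\mathcal R,$$
where $\mathcal R$ is a pseudodifferential operator of order at most $2s_*-\delta$, for some $\delta\in(0,1]$. We have
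$$\mathcal Pu=\lambda-\phi,\qquad\phi=\mathcal P\psi+\sum_it_i\Phi_i'(\bar u)\in L^p .$$
Measures belong to $H^{-\delta,r}$ for $r>1$ close to one. Ellipticity therefore gives $u\in H^{2s_*-\delta,r}$ for some $r\in(1,p]$.

By (6.1), $(u,\lambda/\omega)$ is a complementary pair for $\Lambda^{2s_*}$, with datum $-(\phi+\mathcal Ru)/\omega\in L^r$. Since $2<2s_*<2+1/r$, theorem 4.2 gives $\lambda\in L^r$ and $u\in H^{2s_*,r}$. By the Sobolev embedding, we can repeat the argument with $1/r$ replaced by $\max(1/p,1/r-\delta/n)$. After finitely many steps, $\lambda\in L^p$.

(i) ⇒ (ii). By (1.2), the functional $(t,\lambda)$ is non-negative on $\hat M$, and hence on its tangent cone at the origin. It is negative on $-\operatorname{int}\mathbb R^m_+\times\{0\}$.

(ii) ⇒ (iii). Suppose that $\alpha p\ge1$, and number the objectives so that $s_1=s$. Take $u,\mu,f$ from proposition 5.1, and set
$$\psi=0,\qquad\omega_i=1,\qquad\Phi_1(v)=-\int fv,\qquad\Phi_i=0\quad(i\ge2).$$
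Then $F_1$ is convex and $F_1'(u)=\mu$. So $u$ minimizes $F_1$ on $K$, and is a weakly minimal solution.

If assumption $S'_V$ held at $u$, then [11, theorem 3.3] would give $(t,\lambda)$ satisfying (1.2). Pairing with $u$, we would get
$$0=\langle\lambda,u\rangle=\sum_{i\ge2}t_i\|\Lambda^{s_i}u\|_2^2 .$$
Since $u$ is not constant, $t_i=0$ for $i\ge2$. Hence $\lambda=t_1\mu\notin L^p$, a contradiction. □

Finally, we consider smooth data. We say that $(\mathcal K,s,p)$ has the *smooth multiplier property* if (1.2) holds at every local weakly minimal solution $\bar u$ of every problem (1.1) in which all $s_i=s$, the $\omega_i$ are constant, and $\psi$ and the $\Phi_i'(\bar u)$ are $C^\infty$ functions.

**Theorem 6.2.** *Let $s>1$ and $1<p<\infty$.*

(a) *For $\mathcal K=\mathbb R_+$, the smooth multiplier property holds if and only if $2s\le2+1/p$.*

(b) *For $\mathcal K$ of semidefinite type, it holds if $p\ge2$ and $2s<2+1/p$. It fails if $2s>2+1/p$.*

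(c) *For the cone of proposition 5.2, it fails for every $p$.*

*Proof.* Separation, as in theorem 6.1, gives a weight $t$, which we normalize by $\sum t_i\omega_i=1$. Then $(\bar u-\psi,\ t\cdot F'(\bar u))$ is a regular pair with datum $-\Lambda^{2s}\psi-\sum t_i\Phi_i'(\bar u)$. Theorems 3.3 and 3.2 give the positive assertions.

For the negative assertions, repeat the construction in the last part of the proof of theorem 6.1. In (a), use the regular pair of proposition 5.1. In (b), multiply that pair by a unit vector of $\mathcal K=\mathcal K^*$. In (c), use the pair of proposition 5.2. □
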